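# Interferometric Lensless Imaging Without Calibration

Claude

*Autonomous unpublished manuscript*

## Stable Recovery and the Price of Unknown Core Phases

**Abstract.** A multicore fiber (MCF) coupled to a single-pixel detector measures rank-one projections of an interferometric matrix, whose entries are Fourier coefficients of the sample. Bending the fiber adds an unknown phase to each of its $Q$ cores. We determine, up to logarithmic factors, how many cores are then needed to recover all $K$-sparse images stably: $Q$ must be of order $K$. With that many random cores, the data determine every sparse image up to translation, and do so nearly isometrically. A deterministic polynomial-time algorithm achieves instance-optimal recovery for arbitrary phases, with no guide star, initial estimate, or condition on separation or dynamic range. Conversely, no layout with $Q\ll K$ is uniformly stable. We also prove that, when the phases are known, the visibilities of random cores satisfy the restricted isometry property up to sparsity $Q^{3/2}$, up to logarithmic factors. This passes the coherence limit $K\approx Q$ of earlier uniform guarantees for random arrays, and shows that unknown phases cost a polynomial factor in the number of cores.

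## I. Introduction

A lensless endoscope illuminates a sample through the cores of an MCF and records the total fluorescence that returns. Leblanc, Hofer, Sivankutty, Rigneault and Jacques [1] showed that this device is an interferometer. Each pair of cores probes one spatial frequency, or *visibility*, and each illumination yields a symmetric rank-one projection (SROP) of the matrix of visibilities.

Their recovery theory rests on two premises. First, the fiber is calibrated and then held still. In use, bending changes the optical length of every core, and the distal end is not available for recalibration. Second, the visibilities are assumed to satisfy the restricted isometry property (RIP). This was not proved for a core layout, whose $Q(Q-1)$ visibilities depend on only $Q$ positions.

We study both premises. Our main result removes calibration altogether, with a nearly optimal number of cores. It applies equally to self-calibration in radio interferometry, which has the same matrix model.

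### A. Related works

Self-calibration alternates between estimating the image and the phases. It has been standard in radio astronomy since the early 1980s [2]. For MCFs, speckle correlations have been used experimentally to avoid calibration [3].

Existing guarantees concern other settings. Eldar, Liao and Tang [4] analyze our matrix model for a uniform linear array and off-grid sources. They exploit repeated baselines, and their error bounds depend on the size of the first visibility and on the conditioning of the sources. Ling and Strohmer [5] assume that the gains lie in a known low-dimensional subspace. Li, Lee and Bresler [6] treat Gaussian sensing of jointly sparse signals, with an initialization guarantee that requires order $K^2$ sensors. We know of no earlier stable guarantee covering all sparse images and all phases.

For calibrated random arrays, coherence arguments give uniform recovery up to $K\approx Q$ [7], [8]. Hügel, Rauhut and Strohmer [9] reach $K\approx Q^2$ for one *fixed* scene, and leave the RIP as an open problem. Fengler and Jung [10] prove the RIP at that order for Khatri–Rao products with independent columns, a property that Fourier columns lack.

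### B. Contributions

**Isometry modulo phases**: With $Q\gtrsim K\log^4N$ random cores and $N$ pixels, the distance between data, minimized over phases, nearly equals the distance between images, minimized over translations (Theorem 1). Consequently, $O(Q+K\log N)$ random illuminations determine the image stably (Corollary 2).

**Global self-calibration**: With $Q\gtrsim K\log^9N$, a polynomial-time algorithm recovers every image from the uncalibrated matrix, with an error controlled by the noise and the best $K$-term approximation (Theorem 3).

**Optimality**: Every layout needs $Q\gtrsim K$ for uniform stability (Theorem 5).

**RIP for the visibilities**: With known phases, $Q^{3/2}\gtrsim K\log^{7/2}N$ random cores suffice (Theorem 6). This falls short of the exponent $2$ assumed in [1] and asked for in [9], which remains open.

**Notations and conventions:** The letters $C,c>0$ denote absolute constants that may change between occurrences. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The matrix $U_S$ consists of the columns of $U$ indexed by $S$. The vector $[f]_k$ keeps the $k$ entries of $f$ of largest modulus, and $\sigma_K(f):=\|f-[f]_K\|_1$.

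## II. MCF lensless imaging with unknown phases

### A. Sensing model description

An image is a real function $f$ on $G:=\mathbb Z_{N_1}^2$, which has $N=N_1^2$ pixels. Set
$$
e(\xi,x):=e^{-2\pi i\,\xi^\top x/N_1},\qquad \hat f(\xi):=\sum_{x\in G} f(x)e(\xi,x),\qquad f_t:=f(\cdot+t).
$$
The cores have positions $p_1,\dots,p_Q\in G$, in units of the frequency grid. Throughout, $2\le Q\le N$ and $1\le K\le N$.

Let $U\in\mathbb C^{Q\times N}$ have columns $u_x:=Q^{-1/2}(e(p_q,x))_{q=1}^Q$. Up to normalization, the interferometric matrix of [1] is
$$
\mathcal I[f]:=\sum_x f(x)u_xu_x^*=\tfrac1Q\big(\hat f(p_j-p_k)\big)_{j,k}.
$$
Unknown phases turn a programmed sketching vector $\alpha$ into $D^*\alpha$, where $D$ is a diagonal unitary matrix. We call such a matrix a *phase matrix*. With noise $n$, the measurements are
$$
y=\mathcal A(D\,\mathcal I[f]D^*)+n,\qquad \mathcal A(H):=(\alpha_m^*H\alpha_m)_{m=1}^M. \tag{1}
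$$
A Hermitian matrix with constant diagonal is determined by $Q(Q-1)+1$ suitable SROPs [1, Prop. 3]. In radio interferometry, the matrix is measured directly. We therefore also consider the data
$$
Y=D\,\mathcal I[f]D^*+E,\qquad E=E^*. \tag{2}
$$

The phase matrix $T_t:=\operatorname{diag}(e(p_q,t))_q$ satisfies
$$
T_tu_x=u_{x+t},\qquad T_t^*\mathcal I[f]T_t=\mathcal I[f_t]. \tag{3}
$$
The absolute position of the image is thus lost. The relevant distances, between images and between data, are
$$
d(f,g):=\min_{t\in G}\|f_t-g\|,\qquad \Delta(f,g):=\min_D\|D\,\mathcal I[f]D^*-\mathcal I[g]\|_F .
$$

### B. Working assumptions

For an integer $s\le N$, we say that $U$ has the RIP$(s,\delta)$ if $|\|Uz\|^2-\|z\|^2|\le\delta\|z\|^2$ for all $s$-sparse $z\in\mathbb C^G$. This is a condition on the $Q$ positions themselves, not on their differences.

It implies $\|U_S^*U_{S'}\|\le\delta$ for disjoint sets with $|S|+|S'|\le s$. For $s$-sparse $h$, it also gives
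$$
(1-\delta)\|h\|_\infty\le\|\mathcal I[h]\|\le(1+\delta)\|h\|_\infty,\qquad \|\mathcal I[h]\|_F\le(1+\delta)\|h\|. \tag{4}
$$

By *random cores* we mean positions that are independent and uniform on $G$. For these, the RIP$(s,\delta)$ holds with probability at least $1-1/N$ when
$$
Q\ge C\delta^{-2}s\log^4N; \tag{5}
$$
see [11] and [12, Thm 12.31].

### C. Rationale and limitations of the model

We use the periodic pixel model of the simulations in [1]. It describes point emitters on a grid, and visibilities are counted with multiplicity. The phases are arbitrary but fixed during acquisition. We do not treat intercore coupling, off-grid emitters or other sparsity bases. Running times count arithmetic operations and eigenvalue computations.

## III. Image reconstruction without calibration

### A. Isometry modulo phases

The first result, proved in Appendix A, shows that translation is the only information lost.

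**Theorem 1.** *Let $0<\delta\le1/16$, and let $U$ have the RIP$(s,\delta)$ with $s\ge2K/\delta^2$. Then all $K$-sparse images $f,g$ satisfy*
$$
(1-8\delta)\,d(f,g)^2\le\Delta(f,g)^2\le(1+3\delta)\,d(f,g)^2 .
$$
*For random cores, this holds with probability at least $1-1/N$ if $Q\ge C\delta^{-4}K\log^4N$.*

The proof also identifies the phases. Suppose $E=0$ and $f$ has no nonzero period. Once a translate $g$ of $f$ is known, the linear system $YZ=Z\,\mathcal I[g]$ has a unique nonzero diagonal solution $Z$, up to a scalar.

Stability survives compression by speckle illuminations (Appendix B).

**Corollary 2.** *Assume the RIP hypothesis of Theorem 1. Let the entries of the $\alpha_m$ be independent and uniform on the unit circle, and let $M\ge C(Q+K\log N)$. With probability at least $1-e^{-cM}$, the following holds for all $K$-sparse $f$, all $D$, and all $\|n\|_1\le\epsilon$ in (1). If $\tilde f$ is $K$-sparse and $\|y-\mathcal A(\tilde D\,\mathcal I[\tilde f]\tilde D^*)\|_1\le\epsilon$ for some phase matrix $\tilde D$, then*
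$$
d(f,\tilde f)\le C\epsilon/M .
$$

### B. Reconstruction analysis

Corollary 2 does not provide an efficient decoder. We now give one for the data (2).

**Theorem 3.** *Take $Q\ge CK\log^9N$ random cores. With probability at least $1-1/N$, the following holds for every image $f$, every phase matrix $D$, every $\epsilon>0$ and every $\|E\|\le\epsilon$. Given $Y$, $K$, $\epsilon$ and the core positions, a deterministic algorithm returns $\tilde f$ with*
$$
d(f,\tilde f)\le C\,\frac{\sigma_K(f)}{\sqrt K}+C\sqrt{K\log^3N}\;\epsilon .
$$
*Its running time is polynomial in $N$ and $\log(2+\|Y\|/\epsilon)$.*

Independent Gaussian errors of variance $\sigma^2$ on the visibilities give $\|E\|=O(\sigma/\sqrt Q)$ with high probability. The noise term is then of order $\sigma\sqrt{K\log^3N/Q}\le\sigma$.

The algorithm uses the fact that $D$ commutes with $T_h$. By (3), the computable matrix
$$
Y_h:=T_h^*YT_h
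$$
is an observation of $f_h$ with the *same* unknown phases. The pencil $Y_h-\theta Y$ therefore tests whether some pixel $t$ has $f(t+h)=\theta f(t)$. Such pencils are familiar from simultaneous diagonalization [13]. Here the ratios can coincide or be arbitrarily close, so we cannot rely on eigenvalue gaps. We instead combine several tests and use a halving argument, as in [14].

**Algorithm.** The inputs are $Y$, a sparsity level $k$ and a noise bound $\eta>0$. Return $0$ if $Y=0$. Otherwise rescale $Y$ and $\eta$, and change the sign of $Y$ if necessary, so that $\lambda_{\max}(Y)=\|Y\|=1$. This normalization is undone on output. Set
$$
\ell:=\lfloor\log_2k\rfloor+1,\qquad \rho:=2^{1/(2\ell)},\qquad \tau:=500\,\ell^{3/2}\eta,
$$
and return $0$ if $\tau>1/100$.

A list $\mathcal L=((h_i,\theta_i))_{i=1}^n$, with $h_i\in G$ and $\theta_i\in[-4,4]$, *passes at level $\kappa$* if some $v\ne0$ satisfies
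$$
\|v\|^2+\tau^{-2}\sum_{i=1}^n\|(Y_{h_i}-\theta_iY)v\|^2\le\kappa\,v^*Yv. \tag{6}
$$
It is *admissible* if it passes at level $\rho^{2n}$. Starting from the empty list, process lists in breadth-first order.

1. For each $h\in G$, let $\Theta_h$ be the set of $\theta\in[-4,4]$ for which appending $(h,\theta)$ gives an admissible list. Compute its minimum and maximum.
2. If some $\Theta_h$ has diameter greater than $12\tau$, choose one such $h$. Create two children by appending $(h,\min\Theta_h)$ and $(h,\max\Theta_h)$, and go to the next list.
3. Otherwise stop. Set $\phi(h):=\min\Theta_h$, replace the entries of modulus at most $12\tau$ by zero, and return $\phi/\|\mathcal I[\phi]\|$.

If an operation is undefined, or no list of length less than $\ell$ stops the search, return $0$.

**Proposition 4.** *Let $U$ have the RIP$((\ell+1)k,\,1/(10\ell))$. If $f$ is $k$-sparse and $\|E\|\le\eta$ in (2), then the output $g$ satisfies*
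$$
\min_t\|f_t-g\|_\infty\le C_1\ell^{3/2}\eta
$$
*for an absolute constant $C_1$. On every input, the algorithm solves $O(kN)$ eigenvalue problems of size $O(Q)$.*

Appendix C proves this proposition and deduces Theorem 3.

## IV. The price of unknown phases

### A. Lower bounds for every layout

Counting unknowns suggests that $Q$ phases should be negligible beside $Q^2$ visibilities. For uniform stability this is false, as we prove in Appendix D.

**Theorem 5.** *Fix any $Q$ core positions.*

*(i) If $8\le K\le N/8$, there are nonzero $K$-sparse images $f,g$ with $d(f,g)\ge\frac16\max(\|f\|,\|g\|)$ and*
$$
\Delta(f,g)\le C\sqrt{Q/K}\;d(f,g).
$$

*(ii) If $Q\le K\le N_1/2$, there are nonnegative $K$-sparse images $f,g$ with $d(f,g)>0$ and*
$$
\Delta(f,g)\le CK^3e^{-cK/Q}\,d(f,g).
$$

By (i), the conclusion of Theorem 1 requires $Q\ge cK$. In the range of (ii), any decoder with noise amplification polynomial in $K$ requires $Q\gtrsim K/\log K$, even for nonnegative images. Indeed, the data of $f$ are also data of $g$ with noise of norm at most $\Delta(f,g)$. These are worst-case statements, and they do not exclude recovering typical images with fewer cores.

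### B. Restricted isometry with known phases

A calibrated fiber does strictly better.

**Theorem 6.** *Let $0<\delta<1$, and take random cores with*
$$
Q^{3/2}\ge C\delta^{-5}K\log^{7/2}N .
$$
*With probability at least $1-1/N$, every $K$-sparse $f\in\mathbb C^G$ satisfies*
$$
(1-\delta)\|f\|^2\le\frac1{Q(Q-1)}\sum_{j\ne k}|\hat f(p_j-p_k)|^2\le(1+\delta)\|f\|^2 .
$$
*The same statement holds with $p_j+p_k$ in place of $p_j-p_k$.*

The proof of [1, Prop. 2] uses its two assumptions on the visibilities only through this inequality. With [1, Prop. 1], it follows that basis pursuit denoising is instance optimal for a calibrated fiber with $O(K^{2/3}\log^{7/3}N)$ random cores and $O(K\log(eN/K))$ centered SROPs.

Theorem 6 follows from a general result on sampling random translates of a fixed block of frequencies. Both are proved in Appendix E.

**Proposition 7.** *Let $q_1,\dots,q_r\in G$ and $\mu\le1$ satisfy $|\frac1r\sum_ke(q_k,h)|\le\mu$ for all $h\ne0$. Let $0<\delta<1$, and let $p_1,\dots,p_n$ be independent and uniform on $G$, with*
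$$
C\delta^{-4}(1+\mu K)\log^3N\le n\le N .
$$
*With probability at least $1-N^{-4}$, every $K$-sparse unit vector $f\in\mathbb C^G$ satisfies*
$$
\Big|\frac1{nr}\sum_{j,k}|\hat f(p_j+q_k)|^2-1\Big|\le\delta .
$$

The factor $\mu K$ is necessary in this generality. Put a fraction $\mu$ of the block at the origin and spread the rest evenly over $G$. Some $f$ then makes the average at least $\mu K/n$. Improving the exponent $3/2$ by this route would thus require more information about the block than its coherence.

## V. Conclusion and Perspectives

Without calibration, the largest sparsity that $Q$ cores can handle uniformly and stably is $Q$, up to logarithmic factors. Random layouts attain this limit, with a polynomial-time decoder. With calibration, the same layouts handle sparsity at least $Q^{3/2}$, again up to logarithmic factors.

Two questions remain. One is whether Theorem 6 holds with exponent $2$. The other is whether efficient self-calibration is possible from the $O(Q+K\log N)$ illuminations of Corollary 2, since our decoder uses the whole matrix.

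## Appendix A. Proof of Theorem 1

The upper bound follows from (3) and (4) by taking $D=T_t^*$. The statement on random cores follows from (5). We prove the lower bound.

For $v\in\mathbb C^Q$, put $D_v:=\sqrt Q\operatorname{diag}(v)$. Then
$$
D_{u_t}=T_t,\qquad \|D_vu_x\|=\|D_v^*u_x\|=\|v\|,\qquad u_y^*D_vu_x=u_{y-x}^*v. \tag{7}
$$
Let $v$ be any unit vector, and set $L:=\mathcal I[f]D_v-D_v\mathcal I[g]$. When $D_v=D^*$, we have $\|L\|_F=\|D\,\mathcal I[f]D^*-\mathcal I[g]\|_F$. It therefore suffices to bound $\|L\|_F$ from below.

*Shifts with large overlap.* Let $A$ and $B$ be the supports of $f$ and $g$. We may assume $m:=\|f\|^2+\|g\|^2>0$. Define
$$
\omega(t):=\sum_{x\in B,\ x+t\in A}\big(f(x+t)^2+g(x)^2\big),\qquad \Gamma:=\{t:\omega(t)>\delta^2m\}.
$$
Since $\sum_t\omega(t)\le Km$, we have $|\Gamma|\le K/\delta^2<N$.

Write $v=Uz+r$, with $z$ supported on $\Gamma$ and $r\perp u_t$ for all $t\in\Gamma$. Set
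$$
X(y,x):=z(y-x)\big(f(y)-g(x)\big),\qquad W:=\|X\|_F^2+m\|r\|^2 .
$$
Then
$$
W=\sum_t|z(t)|^2\|f_t-g\|^2+m\|r\|^2. \tag{8}
$$
We claim that
$$
\|L\|_F^2\ge(1-6\delta)W. \tag{9}
$$

*Splitting $L$.* By (3), $L=UXU^*+\mathcal I[f]D_r-D_r\mathcal I[g]$. The entry $X(y,x)$ vanishes when $y\notin A$ and $x\notin B$. Hence $L=L_1+L_2$, with $L_1=\sum_{y\in A}u_ya_y^*$ and $L_2=\sum_{x\in B}b_xu_x^*$, where
$$
a_y:=\sum_x\overline{X(y,x)}\,u_x+f(y)D_r^*u_y,\qquad b_x:=\sum_{y\notin A}X(y,x)u_y-g(x)D_ru_x .
$$
In each formula, the sum has at most $|\Gamma|$ nonzero terms. By (7), it is orthogonal to the last term. The RIP thus places $\sum_y\|a_y\|^2+\sum_x\|b_x\|^2$ between $(1-\delta)W$ and $(1+\delta)W$. Applying it again on $A$ and on $B$ gives
$$
\|L_1\|_F^2+\|L_2\|_F^2\ge(1-\delta)^2W .
$$

*The cross term.* With sums over $x\in B$ and $y\in A$,
$$
\operatorname{tr}(L_1^*L_2)=\sum_{x,y}(u_y^*b_x)(u_x^*a_y),\qquad \sum_{x,y}|u_x^*a_y|^2\le(1+\delta)^2W .
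$$
The sum defining $b_x$ involves only indices outside $A$. The RIP and (7) therefore give
$$
\Big(\sum_{x,y}|u_y^*b_x|^2\Big)^{1/2}\le\delta\|X\|_F+\Big(\sum_{t\notin\Gamma}\omega(t)|u_t^*r|^2\Big)^{1/2}.
$$
Outside $\Gamma$, the weights $\omega(t)/(\delta^2m)$ lie in $[0,1]$ and sum to at most $s$. The last sum is thus at most $\delta^2m$ times the sum of the $s$ largest values of $|u_t^*r|^2$, and so at most $\delta^2m(1+\delta)\|r\|^2$. By Cauchy–Schwarz,
$$
|\operatorname{tr}(L_1^*L_2)|\le\sqrt2\,(1+\delta)^{3/2}\delta W\le2\delta W .
$$
This proves (9).

*Conclusion.* There exists $t\notin\Gamma$, and for it $\|f_t-g\|^2\le m+\omega(t)\le(1+\delta^2)m$. Hence $m\ge d(f,g)^2/(1+\delta^2)$. Also,
$$
1=\|Uz\|^2+\|r\|^2\le(1+\delta)(\|z\|^2+\|r\|^2).
$$
Combining these facts with (8) and (9),
$$
\|L\|_F^2\ge\frac{1-6\delta}{(1+\delta)(1+\delta^2)}\,d(f,g)^2\ge(1-8\delta)\,d(f,g)^2 .\qquad\blacksquare
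$$

If $L=0$, then (8) and (9) force $r=0$ and $\operatorname{supp}z\subset\{t:f_t=g\}$. This proves the uniqueness of the phases stated after the theorem.

## Appendix B. Proof of Corollary 2

We use the small-ball method [15]. Let $\mathcal H$ be the set of matrices $H=D\,\mathcal I[f]D^*-\tilde D\,\mathcal I[g]\tilde D^*$ with $f,g$ both $K$-sparse. Each such matrix has constant diagonal, so
$$
\mathbb E(\alpha^*H\alpha)^2=(\operatorname{tr}H)^2+\sum_{j\ne k}|H_{jk}|^2\ge\|H\|_F^2 .
$$
The Hanson–Wright inequality [16, Ch. 6], applied to the off-diagonal part, bounds the fourth moment by $C$ times the square of the second. By Paley–Zygmund, the event
$$
\mathcal S_H:=\{\alpha:(\alpha^*H\alpha)^2\ge\|H\|_F^2/4\}
$$
has probability at least some absolute constant $c_0>0$.

For fixed supports, membership in $\mathcal S_H$ is a polynomial inequality of degree at most $6$ in $b:=4Q+2K$ real parameters. By Warren's bound, $j\ge b$ such polynomials have at most $(Cj/b)^b$ sign patterns [17]. Shattering $j\ge b$ points therefore requires $2^j\le N^{2K}(Cj/b)^b$. The class $\{\mathcal S_H\}$ thus has VC dimension $V\le C(Q+K\log N)$.

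The expected uniform deviation of empirical frequencies over such a class is at most $C\sqrt{V/M}$ [16, Sec. 8.3]. By the bounded differences inequality, with probability at least $1-e^{-cM}$ every $\mathcal S_H$ contains at least $c_0M/2$ of the sketches. On this event,
$$
\|\mathcal A(H)\|_1\ge c_0M\|H\|_F/4\qquad\text{for all }H\in\mathcal H .
$$
For $g=\tilde f$, we have $\|\mathcal A(H)\|_1\le2\epsilon$. Theorem 1 gives $\|H\|_F\ge\Delta(f,\tilde f)\ge d(f,\tilde f)/\sqrt2$, and the result follows. $\blacksquare$

## Appendix C. Proofs of Proposition 4 and Theorem 3

Assume the hypotheses of Proposition 4, and put $\delta:=1/(10\ell)$. By (4), $\|f\|_\infty\le(\|Y\|+\eta)/(1-\delta)$. This proves the error bound when $Y=0$ or $\tau>1/100$.

From now on, we work with the normalized problem and $\tau\le1/100$. In particular, $\|f\|_\infty\le4/3$.

Given a list $\mathcal L$, define
$$
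\beta(x):=1+\tau^{-2}\sum_i\big(f(x+h_i)-\theta_if(x)\big)^2 .
$$
Call a pixel $t$ a *$\kappa$-witness* of $\mathcal L$ if $\beta(t)\le\kappa f(t)$. The next lemma shows that the computable test (6) detects witnesses almost exactly.

**Lemma 8.** *Let $\mathcal L$ have length at most $\ell$, and let $0<\kappa\le3$. If $\mathcal L$ passes at level $\kappa$, it has a $\rho\kappa$-witness. If it has a $\kappa$-witness, it passes at level $\rho\kappa$.*

*Proof.* Let $Y^0:=D\,\mathcal I[f]D^*$. Write $\mathcal E(v)$ and $\mathcal E^0(v)$ for the left side of (6), formed with $Y$ and with $Y^0$ respectively. Both are at least $\|v\|^2$. With $\gamma:=1/(100\ell)$,
$$
\big|\mathcal E(v)^{1/2}-\mathcal E^0(v)^{1/2}\big|\le\frac{5\sqrt\ell\,\eta}{\tau}\|v\|=\gamma\|v\|,\qquad |v^*Ev|\le\gamma\|v\|^2 .
$$
Hence passing at a level at most $4$ for one of $Y,Y^0$ implies passing for the other, once the level is multiplied by $(1+\gamma)^2/(1-4\gamma)$.

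It remains to study $Y^0$. Put $w_x:=Du_x$. These vectors have the same Gram matrix as the $u_x$, and
$$
T_h^*Y^0T_h-\theta Y^0=\sum_x\big(f(x+h)-\theta f(x)\big)w_xw_x^* .
$$
Let $S$ be the union of the supports of $f,f_{h_1},\dots,f_{h_n}$, so that $|S|\le(\ell+1)k$. Set $a_x:=w_x^*v$ for $x\in S$. The RIP gives
$$
\mathcal E^0(v)\ge(1-\delta)\sum_{x\in S}\beta(x)|a_x|^2,\qquad\text{while}\qquad v^*Y^0v=\sum_{x\in S}f(x)|a_x|^2 .
$$
If $v\neq0$ satisfies the test for $Y^0$ at level $\kappa'$, then $a\ne0$. Some $x$ must then have $(1-\delta)\beta(x)\le\kappa'f(x)$.

Conversely, let $t$ be a $\kappa$-witness. Then $t\in S$. Choose $v$ in the span of $\{w_x\}_{x\in S}$ with $a_t=1$ and all other $a_x=0$. The RIP gives $\|v\|^2\le1/(1-\delta)$ and
$$
\mathcal E^0(v)\le\frac{\beta(t)}{1-\delta}\le\frac{\kappa}{1-\delta}\,v^*Y^0v .
$$

In either direction, the total factor lost is at most
$$
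\frac{(1+\gamma)^2}{(1-4\gamma)(1-\delta)}\le1+\frac1{3\ell}\le\rho .\qquad\blacksquare
$$

**Proof of Proposition 4.** The empty list is admissible, as a top eigenvector of $Y$ shows. By Lemma 8, an admissible list of length $n\le\ell$ has a $\rho^{2n+1}$-witness $t$. Since $\rho^{2n+1}<3$ and $\|f\|_\infty\le4/3$,
$$
f(t)\ge\frac13,\qquad \Big|\frac{f(t+h_i)}{f(t)}-\theta_i\Big|\le6\tau\quad(1\le i\le n). \tag{10}
$$

Suppose $n<\ell$. For any $h$, the ratio $f(t+h)/f(t)$ lies in $[-4,4]$, and appending it with $h$ leaves $\beta(t)$ unchanged. By Lemma 8, the longer list is admissible. Thus
$$
f(t+h)/f(t)\in\Theta_h\qquad\text{for all }h\in G. \tag{11}
$$

*Termination.* Two distinct nodes at the same depth assign values more than $12\tau$ apart to the shift at which their paths separate. By (10), they have different witnesses, and all witnesses lie in the support of $f$. If no node of depth less than $\ell$ stopped the search, there would be $2^\ell>k$ admissible nodes at depth $\ell$. This is impossible. The search therefore stops, after processing fewer than $2^\ell\le2k$ nodes.

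*Accuracy.* Let $t$ be the witness of the stopping node. By (11), $\|\phi-f_t/f(t)\|_\infty\le12\tau$ before thresholding. After thresholding, $\psi:=f(t)\phi$ is supported within the support of $f_t$, and $\|\psi-f_t\|_\infty\le32\tau$. By (3) and (4),
$$
\big|\,\|\mathcal I[\psi]\|-1\big|\le32(1+\delta)\tau+\eta\le36\tau\le0.36 .
$$
Since $f(t)>0$, the output equals $\psi/\|\mathcal I[\psi]\|$. It is therefore within $C\tau$ of $f_t$ in the $\ell_\infty$-norm.

*Cost.* The set $\Theta_h$ consists of the $\theta\in[-4,4]$ for which
$$
P(\theta):=\mathrm{Id}+\tau^{-2}\sum_{i=1}^n(Y_{h_i}-\theta_iY)^2+\tau^{-2}(Y_h-\theta Y)^2-\rho^{2n+2}Y
$$
is not positive definite. Its minimum is $-4$ if $P(-4)$ is not positive definite. Otherwise, it is the first root in $[-4,4]$ of the nonzero polynomial $\det P$, which is found by solving a quadratic eigenvalue problem. The maximum is found in the same way. $\blacksquare$

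**Proof of Theorem 3.** Take $k:=2K\lceil\log^2N\rceil$. Then $\ell\le C\log N$, and (5) supplies the RIP required by Proposition 4.

The tail $f':=f-[f]_k$ satisfies $\|f'\|_\infty\le2\sigma_K(f)/k$. Split it into blocks of $k$ entries in decreasing order of modulus, and apply (4) to each block. This gives
$$
\|\mathcal I[f']\|\le(1+\delta)\big(\|f'\|_\infty+\|f'\|_1/k\big)\le4\sigma_K(f)/k .
$$
Thus $Y$ is an observation of $[f]_k$ with noise at most $\eta_*:=\epsilon+4\sigma_K(f)/k$.

As $\eta_*$ is unknown, we use Lepski's selection rule. For $j\ge0$, run the algorithm with $\eta=2^j\epsilon$, call the output $g^{(j)}$, and put $R_j:=C_1\ell^{3/2}2^j\epsilon$. Let $d_\infty$ be the analogue of $d$ in the $\ell_\infty$-norm. Select the smallest $j$ such that
$$
d_\infty(g^{(j)},g^{(i)})\le2R_i\qquad\text{for all }i>j .
$$
The outputs vanish once $2^j\epsilon\ge\|Y\|$, so only $O(\log(2+\|Y\|/\epsilon))$ runs are needed.

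Let $j_*$ be the first index with $2^{j_*}\epsilon\ge\eta_*$. By Proposition 4, it satisfies the selection rule. The selected output $g$ therefore has $d_\infty([f]_k,g)\le3R_{j_*}$. Consequently, for some $t$,
$$
\|f_t-g\|_\infty\le R:=C\epsilon\log^{3/2}N+C\sigma_K(f)/K .
$$

Return $\tilde f:=[g]_{2K}$. Each of the $2K$ largest entries of $f_t$ that is discarded can be matched with a retained entry, outside those $2K$, whose modulus is smaller by at most $2R$. Hence
$$
\|f_t-\tilde f\|\le\|f-[f]_{2K}\|+3\sqrt{2K}\,R\le\frac{\sigma_K(f)}{\sqrt K}+3\sqrt{2K}\,R .\qquad\blacksquare
$$

## Appendix D. Proof of Theorem 5

**(i)** We construct two wave packets that are seen by nearly disjoint groups of cores, so that their relative position is lost.

Let $w:=\lfloor\sqrt{K/8}\rfloor$, $B:=\{0,\dots,w-1\}^2$ and $\varphi:=w^{-2}\,1_B*1_{-B}$. This function is supported on a square of side $2w-1$, and
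$$
\varphi(0)=1,\qquad \hat\varphi\ge0,\qquad w^2/4\le\|\varphi\|^2\le w^2 .
$$
For independent uniform $\omega_1,\omega_2\in G$, put
$$
f^{(i)}(x):=\varphi(x)\cos(2\pi\omega_i^\top x/N_1).
$$
The Fourier transform of $\varphi^2$ is nonnegative, so $w^2/8\le\|f^{(i)}\|^2\le w^2$ for every $\omega_i$. The transform $F_i$ of $f^{(i)}$ is even and nonnegative, and $\mathbb EF_i(\xi)=1$ for every $\xi$.

With $t:=(4w,0)$, set
$$
f:=f^{(1)}+f^{(2)},\qquad g:=f^{(1)}+f^{(2)}_t .
$$
Both images are $K$-sparse and have norm at most $2w$, and $f(0)=2$. Since $8w\le N_1$, no translate of the square supporting $f$ meets both squares supporting $g$. Hence
$$
d(f,g)^2\ge w^2/8\ge K/256 .
$$

Let $m_i(j):=\max_kF_i(p_j-p_k)$, so that $\mathbb E\,m_i(j)\le Q$. Assign core $j$ to a group $i\in\{1,2\}$ that maximizes $m_i(j)$. Let $D$ agree with $\mathrm{Id}$ on group 1 and with $T_t^*$ on group 2. Write
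$$
D\,\mathcal I[f]D^*-\mathcal I[g]=E_1+E_2,
$$
where $E_i$ is the contribution of packet $i$.

The entry $(E_i)_{jk}$ vanishes if both cores belong to group $i$, and its modulus is always at most $2F_i(p_j-p_k)/Q$. If core $j$ belongs to the other group $i'$, then $F_i(p_j-p_k)\le m_{i'}(j)$. The same holds for core $k$. Therefore
$$
\|E_i\|_F^2\le\frac4{Q^2}\sum_{j,k}F_i(p_j-p_k)\big(m_{i'}(j)+m_{i'}(k)\big).
$$
By independence of $\omega_1$ and $\omega_2$, the right side has expectation at most $8Q$. Some choice of these frequencies thus gives
$$
\Delta(f,g)^2\le32Q\le2^{13}(Q/K)\,d(f,g)^2 .
$$

**(ii)** Let $p_{q,1}$ be the first coordinate of $p_q$. The points $2p_{q,1}/N_1$ of $\mathbb R/\mathbb Z$ leave a gap of length at least $1/Q$. They therefore have representatives $\xi_q$ in a real interval of length $1-1/Q$.

Let $w:=\sqrt{KQ}\le K$ and $\gamma(u):=e^{-\pi u^2/w^2}$. For integers $-K/2<n\le K/2$, set
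$$
f(2n,0):=\gamma(n),\qquad g(2n,0):=\gamma(n-\tfrac12),
$$
and set both images to zero elsewhere. Comparing their maxima gives $d(f,g)\ge1-\gamma(\frac12)\ge c/K^2$.

For $a\in\{0,\frac12\}$, Poisson summation gives
$$
\sum_{n\in\mathbb Z}\gamma(n-a)e^{-2\pi in\xi}=w\sum_{m\in\mathbb Z}e^{-\pi w^2(\xi+m)^2}e^{-2\pi ia(\xi+m)} .
$$
Take $\xi=\xi_j-\xi_k$ and $D:=\operatorname{diag}(e^{-i\pi\xi_q})_q$. The terms with $m=0$ cancel exactly in $D\,\mathcal I[f]D^*-\mathcal I[g]$. For $m\ne0$, we have $|\xi+m|\ge|m|-1+1/Q$, so these terms sum to at most $Cwe^{-\pi K/Q}$ in modulus. Truncating the sum over $n$ costs at most $Cwe^{-cK^2/w^2}$.

Every entry of $D\,\mathcal I[f]D^*-\mathcal I[g]$ thus has modulus at most $CKe^{-cK/Q}/Q$. Hence $\Delta(f,g)\le CKe^{-cK/Q}$. $\blacksquare$

## Appendix E. Proofs of Proposition 7 and Theorem 6

We combine Maurey's random sparsification, as used in [11], with a level-set argument in the spirit of Bourgain and of Haviv and Regev [18]. The gain comes from approximating only the *energy* of a block, after removing the diagonal of its Gram matrix. This is analogous to estimating an $\ell_2$-norm by counting collisions [19].

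**Proof of Proposition 7.** It suffices to obtain the deviation $C\delta$ and then rescale $\delta$. Put
$$
\Lambda:=\log N,\qquad L:=1+\mu K,\qquad b(h):=\tfrac1r\textstyle\sum_ke(q_k,h).
$$
The hypothesis implies $1/\delta\le N$. Let $H_p$ be the matrix with zero diagonal and entries $H_p(y,x):=e(p,x-y)\,b(x-y)$ for $x\ne y$. For a unit vector $f$ with support $S$, $|S|\le K$, define
$$
Z(p):=1+\frac1r\sum_k|\hat f(p+q_k)|^2=2+f^*H_pf .
$$
Write $\nu$ for the average over $G$ and $\nu_n$ for the average over $p_1,\dots,p_n$. By Parseval, $\nu(Z)=2$. We must show that $|\nu_n(Z)-2|\le C\delta$ for all $f$.

The restriction of $\mathrm{Id}+H_p$ to $S\times S$ is positive semidefinite and has norm at most $L$. It follows that
$$
1\le Z(p)\le2L,\qquad \sum_{x\in S}|(H_pf)(x)|^2\le L\,(Z(p)-1)+1\le L\,Z(p). \tag{12}
$$

*Step 1: sparsification.* Fix a level $a\in[1,2L]$, and set $m:=C_0L/(\delta^2a)\ge1$ for a large constant $C_0$. For $x\in S$, let
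$$
\pi_x:=\min\{1,\ m(|f(x)|^2+1/K)\}.
$$
Independently for each $x\in S$, set $z(x):=f(x)/\pi_x$ with probability $\pi_x$. Set $z(x):=0$ in all other cases. Then $\|z\|_\infty\le\sqrt K$ and $\mathbb E|\operatorname{supp}z|\le2m$.

The entries of $\zeta:=z-f$ are independent and centered, with $\mathbb E|\zeta(x)|^2\le1/m$. By (12), $\mathbb E|\zeta^*H_pf|^2\le LZ(p)/m$. Since $H_p$ has zero diagonal, $\zeta^*H_p\zeta$ is a sum of centered, uncorrelated terms indexed by unordered pairs in $S$. Therefore
$$
\mathbb E|\zeta^*H_p\zeta|^2\le2K^2\mu^2/m^2\le2L^2/m^2 .
$$
For $C_0$ large enough, we obtain
$$
\big(\mathbb E|2+z^*H_pz-Z(p)|^2\big)^{1/2}\le2\sqrt{\frac{LZ(p)}m}+\frac{\sqrt2L}m\le\frac\delta{20}\max(a,Z(p)).
$$

Replace $z$ by zero if it has more than $32m$ nonzero entries. Round its nonzero entries to a grid of step $N^{-C}$, which changes $z^*H_pz$ by at most $\delta/20$. By Markov's and Chebyshev's inequalities, for each $p$ we then have, with probability at least $7/8$,
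$$
|2+z^*H_pz-Z(p)|\le\tfrac\delta4\max(a,Z(p)). \tag{13}
$$

*Step 2: a small family of level sets.* Take $O(\Lambda)$ independent copies of $z$, and let $\tilde Z(p)$ be the median of the resulting estimates. By Hoeffding's inequality and a union bound, some realization satisfies the error bound (13) at every $p\in G$. The set $A:=\{\tilde Z\ge(1+\delta/2)a\}$ then obeys
$$
\{Z\ge(1+\delta)a\}\subset A\subset\{Z>a\}. \tag{14}
$$
It is specified by $O(\Lambda)$ vectors, each with at most $32m$ nonzero entries taken from a set of size $N^C$. Hence $A$ belongs to a family $\mathcal F_a$, independent of $f$ and of the $p_j$, with
$$
\log|\mathcal F_a|\le CL\Lambda^2/(\delta^2a).
$$

*Step 3: sampling.* Use the levels $a_i:=(1+\delta)^i\le2L$, $i\ge0$. There are at most $C\Lambda/\delta$ of them. For a fixed set $A$, Bernstein's inequality gives
$$
|\nu_n(A)-\nu(A)|\le\delta\,\nu(A)+Cu/(\delta n)
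$$
with probability at least $1-2e^{-u}$. At level $i$, take $u=CL\Lambda^2/(\delta^2a_i)$ and apply a union bound. With probability at least $1-N^{-4}$,
$$
|\nu_n(A)-\nu(A)|\le\delta\,\nu(A)+\frac{CL\Lambda^2}{\delta^3a_in}\qquad\text{for all }i\text{ and all }A\in\mathcal F_{a_i}. \tag{15}
$$

Assume (15), and take any $f$. Choose sets $A_i\in\mathcal F_{a_i}$ satisfying (14), and put $\Sigma:=1+\sum_i\delta a_i1_{A_i}$. If $a_j\le Z(p)<a_{j+1}$, then (14) gives $a_j\le\Sigma(p)\le a_{j+1}$. Thus $\Sigma$ and $Z$ agree everywhere within a factor $1+\delta$. Summing (15) over the levels,
$$
|\nu_n(\Sigma)-\nu(\Sigma)|\le\delta\,\nu(\Sigma)+\frac{CL\Lambda^3}{\delta^3n}\le C\delta .
$$
Hence $|\nu_n(Z)-2|\le C\delta$. $\blacksquare$

**Proof of Theorem 6.** Let $n:=\lfloor Q/2\rfloor$. For disjoint sets $J,J'$ of $n$ cores each, define
$$
V_{J,J'}:=\sup_f\Big|\frac1{n^2}\sum_{j\in J,\,k\in J'}|\hat f(p_j-p_k)|^2-1\Big|,
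$$
where $f$ ranges over $K$-sparse unit vectors. We always have $V_{J,J'}\le K$.

By Hoeffding's inequality, with probability at least $1-N^{-4}$ the block $(-p_k)_{k\in J'}$ satisfies the coherence hypothesis of Proposition 7 with $\mu=\min\{1,C\sqrt{\Lambda/Q}\}$. Condition on such a block. If $\mu K\le\delta/2$, then $V_{J,J'}\le\delta/2$, because $|f^*H_pf|\le\mu K$. Otherwise, $1+\mu K\le3\mu K/\delta$, and the assumption on $Q$ lets us apply Proposition 7 with accuracy $\delta/2$. In both cases,
$$
\mathbb P(V_{J,J'}>\delta/2)\le2N^{-4}.
$$

The average over all pairs $j\ne k$ is the mean of these bipartite averages over all choices of $(J,J')$. Its uniform deviation from $1$ is therefore at most $\delta/2+K\chi$, where $\chi$ is the fraction of choices with $V_{J,J'}>\delta/2$. Since $K\le N$, $1/\delta\le N$ and $N\ge4$, Markov's inequality gives
$$
\mathbb P(K\chi>\delta/2)\le4KN^{-4}/\delta\le1/N .
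$$
Using the block $(p_k)_{k\in J'}$ proves the statement for sums. $\blacksquare$

## References

[1] O. Leblanc, M. Hofer, S. Sivankutty, H. Rigneault, and L. Jacques, "Interferometric lensless imaging: Rank-one projections of image frequencies with speckle illuminations," arXiv:2306.12698.

[2] T. J. Pearson and A. C. S. Readhead, "Image formation by self-calibration in radio astronomy," *Annu. Rev. Astron. Astrophys.*, vol. 22, 1984.

[3] N. Stasio, C. Moser, and D. Psaltis, "Calibration-free imaging through a multicore fiber using speckle scanning microscopy," *Opt. Lett.*, vol. 41, 2016.

[4] Y. C. Eldar, W. Liao, and S. Tang, "Sensor calibration for off-the-grid spectral estimation," arXiv:1707.03378.

[5] S. Ling and T. Strohmer, "Self-calibration and biconvex compressive sensing," *Inverse Problems*, vol. 31, 2015.

[6] Y. Li, K. Lee, and Y. Bresler, "Blind gain and phase calibration via sparse spectral methods," arXiv:1712.00111.

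[7] A. Fannjiang, T. Strohmer, and P. Yan, "Compressed remote sensing of sparse objects," *SIAM J. Imaging Sci.*, vol. 3, 2010.

[8] M. Rossi, A. M. Haimovich, and Y. C. Eldar, "Spatial compressive sensing for MIMO radar," *IEEE Trans. Signal Process.*, vol. 62, 2014.

[9] M. Hügel, H. Rauhut, and T. Strohmer, "Remote sensing via $\ell_1$-minimization," *Found. Comput. Math.*, vol. 14, 2014; arXiv:1205.1366.

[10] A. Fengler and P. Jung, "On the restricted isometry property of centered self Khatri–Rao products," arXiv:1905.09245.

[11] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, vol. 61, 2008.

[12] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[13] S. E. Leurgans, R. T. Ross, and R. B. Abel, "A decomposition for three-way arrays," *SIAM J. Matrix Anal. Appl.*, vol. 14, 1993.

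[14] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, vol. 2, 1988.

[15] V. Koltchinskii and S. Mendelson, "Bounding the smallest singular value of a random matrix without concentration," *Int. Math. Res. Not.*, 2015.

[16] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[17] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, vol. 18, 1995.

[18] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," arXiv:1507.01768.

[19] O. Goldreich and D. Ron, "On testing expansion in bounded-degree graphs," ECCC report TR00-020, 2000.
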